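# Equally Priced Channels Add in Quadrature When Users Learn from Average Head-of-Line Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing models for cognitive radio usually let secondary users (SUs) react to steady-state delays. This paper studies the market in real time. SUs with heterogeneous delay costs choose among $n$ interruptible first-come first-served channels of capacities $\mu_1,\dots,\mu_n$. They compare prices and running averages of head-of-line delay, a statistic whose steady-state mean is the mean waiting time. Job sizes have a finite third moment. Primary traffic is stationary and ergodic, subject to a moment condition. We prove that channels with the same price and nominal transmission time carry, in the long run, at most the *Euclidean norm* $(\sum_i\mu_i^2)^{1/2}$ of their capacities, whatever the demand. When all channels have one price, the bound is tight in two senses: it is the exact stability threshold for SUs who cannot leave, and it is the limiting throughput of a large market with uniformly distributed delay costs. With pairwise distinct prices, however close, the same learning rule converges almost surely to the unique Nash equilibrium, even if potential demand exceeds capacity. In such a large market, $n$ identical channels therefore carry $\sqrt n$ channels' worth of traffic under one price and $n$ channels' worth under $n$ prices.

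## I. Introduction

Dynamic spectrum access lets an operator sell the idle time of licensed channels to secondary users (SUs). Service on such a shared-use channel is interrupted by primary users (PUs) and slowed by other SUs, so each SU weighs a price against a delay. Tran, Hong, Han and Lee [1] modeled this choice with an unobservable queue, general PU traffic, heterogeneous delay sensitivity and a competing exclusive-use operator.

An equilibrium of this model is useful for pricing only if SUs reach it. The authors of [1] therefore studied adaptive expectations and gave a sufficient condition for convergence with one shared channel. Their analysis assumes that the queue reaches steady state between revisions. Their condition also requires potential demand to be below capacity, which fails in their five main numerical settings.

In this paper, the queues and the expectations evolve together on one sample path, with any number of shared channels and any level of demand. SUs learn from the age of the job at the head of each line. We ask how much traffic the market then carries, and find that the answer depends on which prices are equal.

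In the first market, all shared channels have the same price and nominal transmission time. We prove that, with running-average forecasts, long-run throughput is at most
$$\|\mu\|=\sqrt{\mu_1^2+\dots+\mu_n^2},$$
although the physical capacity is $\mu_1+\dots+\mu_n$. The constant is tight, and it depends on job sizes and PU traffic only through their means. Cautious learning does not help: in any fixed market, a sufficiently small constant gain obeys the same bound up to an arbitrarily small error.

In the second market, the prices are pairwise distinct. We prove that running-average forecasts converge almost surely to the unique Nash equilibrium, from any initial forecasts and through any temporary overload. For $n$ identical channels in a large market with uniformly distributed types, an arbitrarily small price differentiation thus multiplies long-run throughput by a factor approaching $\sqrt n$. A steady-state analysis does not detect this effect.

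All results use Poisson arrivals and the moment conditions in Assumption 1. Section II reviews earlier work and Section III gives the model. Sections IV and V treat the two markets, Section VI evaluates the formulas, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

The study of pricing in queues began with Naor [2] and Edelson and Hildebrand [3], and is surveyed in [4]. Adaptive expectations with steady-state periods appear in [5] and [1]. Bertsekas [6] showed that averaging past link lengths can damp oscillations in a quasi-static routing model. Charging different prices for identical resources is the idea of Paris Metro Pricing [7], whose purpose is to offer different qualities of service.

Learning along a sample path was studied by Altman and Shimkin [8] for processor sharing and by Borkar and Kumar [9] for network routing. The work closest to our convergence theorem is that of Ravner and Snitkovsky [10]. Their stochastic approximation algorithm applies to a broad class of queueing games. It updates at regeneration times and, when the stability region is unknown, terminates long busy cycles. Our Theorem 3 concerns a narrower class of games, but needs no regeneration structure and never resets a queue.

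It is well known that old information causes herding [11]. Announcements based on moving averages can cause oscillations [12], [13], and load balancing with delayed information is posed as an open direction in [14]. Head-of-line delay is a standard announcement [15]. Capacity losses from other causes are also known, including routing errors [16] and competition among learning queues [17]. To our knowledge, the Euclidean capacity law and its removal by price differentiation are new.

Our proofs borrow the monotone coupling of Loynes [18], the superadditivity idea of Kingman [19], and the method of limiting differential equations from stochastic approximation.

## III. System Model

### A. SUs

Potential SUs arrive as a Poisson process of rate $\Lambda$. Each has a job size $X>0$ and a delay cost per unit time $\theta$, called its type. Sizes and types form independent i.i.d. sequences, and $\mathbf E[X]=1$. Types have an atomless distribution $F$ on $[0,\theta_{\rm up}]$; in [1], $F$ is uniform. An SU with type in a set $\Theta$ is a *$\Theta$-SU*, and the *rate* of $\Theta$ is $\Lambda\mathbf P(\theta\in\Theta)$.

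### B. Shared-Use Channels

Channel $i\in\{1,\dots,n\}$ works at speed $\xi_i(t)\in[0,\bar\xi]$, which is zero while its PU is active. It serves jobs in order of arrival and resumes interrupted jobs. Its capacity is $\mu_i=\mathbf E[\xi_i(0)]>0$. For an interval $J$, put $S_i(J)=\int_J\xi_i$.

**Assumption 1.** The process $(\xi_1,\dots,\xi_n)$ is stationary, ergodic and independent of the SUs. We have $\mathbf E[X^3]<\infty$. For each $i$ and $\delta>0$, the random variable
$$\sup_{J\ni0}\Big\{\big|S_i(J)-\mu_i|J|\big|-\delta|J|\Big\}$$
has a finite second moment, where $J$ ranges over bounded intervals.

The supremum of a random walk with negative drift and finite third moments is square integrable [20]. Applying this to renewal cycles shows that the channel conditions hold for independent stationary ON-OFF renewal channels whose periods have densities and finite third moments. The assumption also allows dependent channels.

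### C. Prices and Choices

Channel $i$ has a price $c_i$, a fixed nominal transmission time $d_i\ge0$, and a public forecast $y_i\ge0$ of the wait to reach the head of the line. A type-$\theta$ SU values it at
$$U_i(\theta)=V-c_i-\theta(d_i+y_i).$$
The SU may instead balk, with utility zero, or use an exclusive-use operator, with utility $V-c_0-\theta d_0$. We set $c_0=\infty$ if there is no such operator, and assume $0\le c_i<\min\{V,c_0\}$. Each SU takes a best option, with ties broken arbitrarily.

A *price class* $I$ is the set of all shared channels having some given price. We assume throughout that channels in the same class have the same $d_i$. Let $x_I(y)$ be the rate of SUs that choose class $I$ under forecasts $y$, and let $N_I(t)$ be the number that have joined it by time $t$. We write
$$\|\mu_I\|=\Big(\sum_{i\in I}\mu_i^2\Big)^{1/2},$$
and drop the subscript when there is only one class.

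### D. Adaptive Expectations

In the virtual queue of [1], waiting SUs cannot observe one another. The SU at the head of the line can, however, report its own delay. Let $a_i(t)$ be the age of the oldest unfinished job on channel $i$, with $a_i(t)=0$ if there is none. In steady state this signal is unbiased.

**Lemma 1.** *Feed channel $i$ with a Poisson stream of rate $x<\mu_i$. The stationary mean of $a_i$ equals the mean waiting time $W_i(x)$. The function $W_i$ is finite, continuous and nondecreasing on $[0,\mu_i)$, and tends to infinity as $x\uparrow\mu_i$.*

The proof is in Appendix A. We set $W_i(x)=\infty$ for $x\ge\mu_i$. If the speed is constant, the service times are the effective service times of [1], and $d_i$ is their mean, then $d_i+W_i$ is the delay formula of [1].

The market opens at time $1$ with empty channels and arbitrary forecasts, which then follow
$$\dot y_i(t)=\alpha(t)\big(a_i(t)-y_i(t)\big).\tag{1}$$
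Unless stated otherwise, $\alpha(t)=1/t$. This gives the *running average*
$$y_i(t)=\frac{z_i(t)}{t},\qquad z_i(t)=y_i(1)+\int_1^ta_i(w)\,dw.$$
We call $z_i$ the *score* of channel $i$. For a constant gain $\alpha$, the score is $z_i=e^{\alpha t}y_i/\alpha$. In both cases $\dot z_i=\omega(t)a_i$ for a common positive nondecreasing weight $\omega$, and an SU that joins a class takes one of its channels of least score.

## IV. Type I: Uniform-Price Market

### A. Bursts

Fix a price class, and let $m(t)$ be the least score in it. The following property holds on every sample path.

**Lemma 2.** *If two consecutive jobs of the class join different channels, the second finds its channel empty.*

*Proof.* Consider the first violation, at time $t$ on channel $i$. Let $u<t$ be the arrival time of the previous job on $i$. That job is still present at $t$. The next job of the class after $u$ arrives at a time $v<t$ and joins a channel $j\ne i$, so $z_j(v)\le z_i(v)$. Since there was no violation at $v$, that job found $j$ empty. Thus, for $v<w<t$,
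$$a_j(w)\le w-v<w-u\le a_i(w).$$
It follows that $z_j(t)<z_i(t)$, so channel $i$ is not chosen at $t$. This is a contradiction. ∎

The jobs in a busy period of a channel are therefore consecutive among the jobs of the class. We call them a *burst*. The burst *current* at time $t$ is the one containing the last job that joined the class by time $t$.

### B. The Throughput Bound

When all shared channels have one price, let $M(t)=\min_iy_i(t)$. The joining rate is then a continuous nonincreasing function $\lambda(M)$, which tends to zero as $M\to\infty$.

**Theorem 1.** *Under Assumption 1, the following hold for every $\Lambda$ and $F$.*

*(a) With running averages and any prices, every price class $I$ satisfies*
$$\limsup_{t\to\infty}N_I(t)/t\le\|\mu_I\|\quad\text{a.s.}$$

*(b) With running averages and one price, $\limsup_{t\to\infty}\lambda(M(t))\le\|\mu\|$ a.s.*

*(c) With one price, for each $\eta>0$ there is an $\alpha_0>0$, depending on the market, such that every constant gain $\alpha\in(0,\alpha_0)$ gives $\limsup_{t\to\infty}N(t)/t\le\|\mu\|+\eta$ a.s.*

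A fluid calculation explains the constant. Suppose channel $i$ is fed at rate $r>\mu_i$ for a time $\ell$. Its head-of-line delay grows linearly and keeps growing until the last job leaves, at time $r\ell/\mu_i$. Its score thus rises $r^2/\mu_i^2$ times as much as it had risen when the SUs turned away. Up to that moment, the rise of its score was the rise of $m$. Counting completed bursts, the spread $\sum_i\mu_i^2(z_i-m)$ therefore changes by $r^2-\|\mu\|^2$ per unit rise of $m$. Oscillations shrink for $r<\|\mu\|$ and grow for $r>\|\mu\|$.

This calculation does not exclude a lasting regime of short bursts dominated by noise. The proof in Appendix C excludes it by induction on the number of channels in use.

### C. Tightness

Call the SUs *captive* if each must join a shared channel of least forecast. Let $Q(t)$ be the total unfinished work on the shared channels.

**Theorem 2.** *Let Assumption 1 hold, with $n\ge2$ channels at one price and running-average forecasts.*

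*(a) With captive SUs, $t^{-1}\int_1^tQ(w)\,dw$ is a.s. bounded if $\Lambda<\|\mu\|$, and tends to infinity a.s. if $\Lambda>\|\mu\|$.*

*(b) Suppose SUs choose as in Section III-C and $F$ is uniform. For each $\eta>0$ and all sufficiently large $\Lambda$, with the other parameters fixed,*
$$\liminf_{t\to\infty}N(t)/t\ge\|\mu\|-\eta\quad\text{a.s.}$$

The proof is in Appendix D.

## V. Type II: Differentiated-Price Market

### A. Equilibrium Convergence

Now let $c_1,\dots,c_n$ be pairwise distinct. Each class is a single channel, and a small change in forecasts moves only a small set of types.

**Definition 1.** A finite forecast vector $y^*$ is a *Nash equilibrium* if $y_i^*=W_i(x_i(y^*))$ for every $i$.

**Theorem 3.** *Under Assumption 1 and pairwise distinct prices, there is a unique Nash equilibrium $y^*$ for every $\Lambda$ and $F$. With running averages and any initial forecasts,*
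$$y(t)\to y^*\quad\text{and}\quad N_i(t)/t\to x_i(y^*)\qquad\text{a.s.}$$

The proof is in Appendix E. For $n=1$, it gives real-time convergence of running averages in the shared-use monopoly of [1] and in the second stage of its duopoly with a cheaper shared channel. Potential demand may exceed capacity.

### B. Pricing Summary

**Corollary 1.** *Let Assumption 1 hold, with running averages and $n\ge2$ channels of equal capacity $\mu_0$ and equal nominal transmission time.*

*(a) With $p$ different prices, long-run throughput is a.s. at most $\sqrt{pn}\,\mu_0$. Carrying a fraction $\beta$ of the physical capacity therefore requires at least $\beta^2n$ prices.*

*(b) If $F$ is uniform and $\Lambda\to\infty$, long-run throughput tends to $\sqrt n\,\mu_0$ under one price, and to $n\mu_0$ under any $n$ fixed distinct prices.*

The proof is in Appendix E. In the limit of part (b), a common price $c>0$ earns $c\sqrt n\,\mu_0$ per unit time. Distinct prices in $[c-\eta,c]$ earn at least $(c-\eta)n\mu_0$. Table I lists the results for unequal capacities.

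**Table I. Long-run throughput under running averages**

| Prices | Upper bound in every market | Limit as $\Lambda\to\infty$, uniform $F$ |
|---|---|---|
| All equal | $(\sum_i\mu_i^2)^{1/2}$ | $(\sum_i\mu_i^2)^{1/2}$ |
| General classes $I$ | $\sum_I(\sum_{i\in I}\mu_i^2)^{1/2}$ | Not determined here |
| All distinct | $\sum_i\mu_i$ | $\sum_i\mu_i$ |

## VI. Numerical Examples

These values are evaluations of the large-market limits in Table I, not simulations. In the exponential example of [1], a channel has capacity $0.75$ under light PU traffic and $0.25$ under heavy PU traffic.

| Channels | One price | Distinct prices |
|---|---|---|
| One light, one heavy | 0.79 | 1.00 |
| Two light | 1.06 | 1.50 |
| Four light | 1.50 | 3.00 |
| Sixteen light | 3.00 | 12.00 |

In the first row, adding the heavy channel at the same price and nominal transmission time raises throughput by only about one sixth of that channel's capacity.

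## VII. Conclusion

When SUs learn from the running average of head-of-line delay, equal prices limit a group of channels to the Euclidean norm of their capacities. Distinct prices restore convergence to the steady-state equilibrium. Both conclusions hold for general job sizes and PU traffic under Assumption 1.

The results concern this particular signal and long-run behavior. We do not bound the time to converge when prices are close, and we do not treat the critical case $\Lambda=\|\mu\|$ in Theorem 2(a). For price vectors between the two extremes, we prove only the upper bound.

## Appendix A: Proof of Lemma 1 and Basic Estimates

Constants denoted by $K$ may change from line to line. We extend the arrival process to all of $\mathbb R$. We often use the fact that adding jobs to a channel cannot advance any departure, and so cannot decrease its head-of-line age.

Fix a type set $\Theta$ of rate $r$ and a number $\delta>0$. Let $G(J)$ be the total size of the $\Theta$-SUs arriving in $J$. Let $D(t)$ be the least number, at least $1$, such that
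$$\big|G(J)-r|J|\big|\le\delta u+D(t),\qquad\big|S_i(J)-\mu_i|J|\big|\le\delta u+D(t)\tag{2}$$
for all $i$, all $u\ge0$ and all intervals $J\subset[t-u,t+u]$.

The process $D$ is stationary and $\delta$-Lipschitz. It is square integrable by Assumption 1 and by [20] applied to $G$. Hence, almost surely,
$$D(t)^2=o(t),\qquad\sum_{\text{arrival times }w\in(1,t]}D(w)^2=(K+o(1))t.\tag{3}$$
The first statement follows from the Borel–Cantelli lemma at integer times and the Lipschitz property. For the second, inserting a job of size $X$ raises $D$ by at most $X$. The Palm formula for Poisson processes then gives a finite mean per unit time, and the ergodic theorem applies. If the sum is restricted to $\Theta$-SUs, its constant depends on $\Lambda$ and $\Theta$ only through $r$.

*Proof of Lemma 1.* Let $a$ be the age at time $0$ in the stationary queue of [18]. If the present busy period has lasted a time $\ell$, then $S_i([-\ell,0])\le G([-\ell,0])$. With $2\delta<\mu_i-x$, (2) gives
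$$a\le\ell\le KD(0).\tag{4}$$
Whether a given job heads the line at time $0$ is independent of later arrivals. The mean number of jobs behind the head is therefore $x\mathbf E[a]$, and Little's law gives $\mathbf E[a]=W_i(x)$.

Couple different rates by thinning. Monotonicity is immediate. Continuity follows by dominated convergence, because the busy period of a dominating stable queue contains finitely many jobs.

Finally, by Jensen's inequality the mean workload is at least $\mathbf E[(G([-t,0])-\mu_it)^+]$ for every $t$. Letting $x\uparrow\mu_i$ and then $t\to\infty$, the central limit theorem shows that the mean workload diverges. The workload is at most $G([-a,0])\le(\mu_i+\delta)a+D(0)$, where $D$ now belongs to a dominating stream of rate $\mu_i$. So $\mathbf E[a]$ diverges too. ∎

**Lemma 3.** *Given $y^0$, a class $I$ and $\eta>0$, there are type intervals $\Theta^-\subset\Theta^+$, with rates within $\eta$ of $x_I(y^0)$, such that for all $y$ near $y^0$ every type in $\Theta^-$ chooses $I$ and no type outside $\Theta^+$ does. In particular, $x_I$ is continuous.*

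*Proof.* The utilities of the classes and of the outside options are affine in $\theta$ and continuous in $y$. The intercept of $I$ differs from all the others. The types for which $I$ is optimal at $y^0$ thus form a closed interval, possibly empty, and $I$ is uniquely optimal in its interior. Take a slightly smaller compact interval and a slightly larger open one, and use compactness. ∎

These intervals can be given rational endpoints. Hence only countably many almost-sure statements are used below.

**Lemma 4.** *Let $\Theta$ have rate $x<\mu_i$, and let $a_i^\Theta$ be the stationary age when channel $i$ is fed exactly the $\Theta$-SUs. Let $D$ be the sum of the processes (2) for $\Theta$ and for all types, with $\delta$ small. Let $1\le\sigma<\tau$.*

*(a) If every $\Theta$-SU arriving in $(\sigma,\tau]$ joins $i$, then $\int_\sigma^\tau a_i\ge\int_\sigma^\tau a_i^\Theta-KD(\sigma)^2$.*

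*(b) If only $\Theta$-SUs join $i$ in $(\sigma,\tau]$, then $\int_\sigma^\tau a_i\le\int_\sigma^\tau a_i^\Theta+K(a_i(\sigma)+D(\sigma))^2$.*

*Proof.* For (b), put $b=a_i(\sigma)+D(\sigma)$. By (2), the work on channel $i$ at time $\sigma$ is at most $Kb$. Since $x<\mu_i$, (2) also shows that the channel empties within time $Kb$, unless $\tau$ comes first. Until then its age is at most $Kb$. Afterwards it is at most $a_i^\Theta$. For (a), exchange the roles of the two queues and use (4). ∎

By the ergodic theorem, $\int_\sigma^\tau a_i^\Theta=W_i(x)(\tau-\sigma)+o(\tau)$ as $\tau\to\infty$, uniformly in $1\le\sigma\le\tau$.

**Lemma 5.** *With running averages and the choices of Section III-C, the forecasts are a.s. bounded.*

*Proof.* Choose $\theta_0>0$ so that $\Theta=[0,\theta_0]$ has rate below $\mu_i$, and take $\bar y>\max\{V/\theta_0,y_i(1)\}$. While $y_i\ge\bar y$, only $\Theta$-SUs join $i$.

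If $y_i(t)>\bar y$, let $\sigma<t$ be the last time at which $y_i=\bar y$. The oldest job at $\sigma$ has been present since $\sigma-a_i(\sigma)$, so
$$a_i(\sigma)^2/2\le z_i(\sigma)=\bar y\sigma.$$
Lemma 4(b) and (3) now give $z_i(t)=O(t)$. ∎

By Lemma 5 and Helly's theorem, every sequence of times tending to infinity has a subsequence $t_k$ along which
$$z(t_ku)/t_k\to\zeta(u),\qquad y(t_ku)\to Y(u):=\zeta(u)/u\qquad(u>0).\tag{5}$$
Here $\zeta$ is nondecreasing and $Y$ is bounded. Let $u$ be a continuity point of $\zeta$. By monotonicity of $z$, the forecasts $y(t_kw)$ lie in any given neighborhood of $Y(u)$ for all $w$ in a small interval around $u$ and all large $k$.

## Appendix B: The Area of a Burst

Consider a finite burst on channel $i$ that starts at time $\sigma$. Let $a(w)$ be the age of its oldest unfinished job, with $a(w)=0$ after the burst is completed. For $t\ge\sigma$, put
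$$A=\int_\sigma^ta(w)\,dw,\qquad B=\int_t^\infty a(w)\,dw.$$

**Lemma 6.** *Let $\Theta$ have rate $r>\mu_i$, let $\rho=r/\mu_i$, and let $\eta>0$. For all sufficiently small $\delta$ there is a constant $K$ such that the following hold for every such burst.*

*(a) If the burst contains every $\Theta$-SU arriving in $(\sigma,t)$, then, whatever other jobs it contains,*
$$A+B\ge(\rho^2-\eta)A-KD(t)^2.$$

*(b) If the burst contains only $\Theta$-SUs and $t$ is its last arrival time, then*
$$A+B\le(\rho^2+\eta)A+KD(t)^2.$$

*Proof.* Put $\kappa=1-1/\rho$ and $h(w)=w-a(w)$. Define
$$L=K_0\big(a(t)+D(t)\big),\qquad e=\delta L+D(t),$$
$$\bar a=a(t)+3e/r,\qquad\underline a=\big(a(t)-3e/r\big)^+.$$
Take $K_0$ large and then $\delta$ small, depending only on $r$ and $\mu_i$, so that
$$L\ge(1+1/\kappa)a(t),\qquad L\ge\frac2\kappa\Big(a(t)+\frac{2D(t)}r\Big),\qquad L>\rho\bar a,\qquad\delta\le\frac{r\kappa}4.$$
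On subintervals of $[t-L,t+L]$, both errors in (2) are at most $e$. We will use the identity
$$\int_0^{\rho b}(b+\kappa u)\,du=(\rho^2-1)\frac{b^2}{2\kappa}.\tag{6}$$

*Case (a).* For $\sigma\le w\le t$, the $\Theta$-SUs arriving in $(h(w),h(t))$ are served entirely during $(w,t]$. Hence
$$G\big((h(w),h(t))\big)\le S_i\big((w,t]\big).$$
Taking $w=\sigma$ and applying (2) with radius $t-\sigma$ gives
$$\kappa(t-\sigma)\le a(t)+2\big(\delta(t-\sigma)+D(t)\big)/r.$$
Thus $t-\sigma\le L$. For general $w$ we then obtain $a(w)\le\bar a-\kappa(t-w)$, and so $A\le\bar a^2/(2\kappa)$.

Suppose $\underline a>0$ and $0\le u\le\rho\underline a$. Put $v=h(t)+(\mu_iu+3e)/r$, which is at most $t$. The $\Theta$-SUs arriving in $(h(t),v)$ have received no service by time $t$. Their total size is at least $\mu_iu+2e$, which exceeds $S_i((t,t+u])$. One of them is therefore unfinished at $t+u$, and $a(t+u)\ge\underline a+\kappa u$. By (6), $B\ge(\rho^2-1)\underline a^2/(2\kappa)$.

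*Case (b).* For any two times $w<w'$ in the busy period,
$$S_i\big((w,w']\big)\le G\big([h(w),h(w')]\big).\tag{7}$$
Let $0\le u\le\min\{t-\sigma,a(t)/\kappa\}$, and suppose $a(t-u)<\underline a-\kappa u$. Then $[h(t-u),h(t)]$ lies in $[t-L,t]$ and has length less than $(\mu_iu-3e)/r$, which contradicts (7). Hence $a(t-u)\ge\underline a-\kappa u$. Since $a(\sigma)=0$, we get $t-\sigma\ge\underline a/\kappa$ and $A\ge\underline a^2/(2\kappa)$.

If the burst is unfinished at $t+u$ with $u\le L$, then (7) gives
$$(\mu_iu-2e)/r\le h(t+u)-h(t)\le a(t).$$
Thus $u\le\rho\bar a<L$ and $a(t+u)\le\bar a+\kappa u$. By (6), $B\le(\rho^2-1)\bar a^2/(2\kappa)$.

*Conclusion.* We have $e=K_0\delta\,a(t)+(1+K_0\delta)D(t)$. For any $\eta'>0$ and small enough $\delta$, it follows that $\bar a^2\le(1+\eta')\underline a^2+KD(t)^2$. Substituting this into the bounds on $A$ and $B$ proves both statements. ∎

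## Appendix C: Proof of Theorem 1

Fix a class $I$ and a type interval of rate greater than $\|\mu_I\|$. Split the interval into a set $\Theta$ of rate $r>\|\mu_I\|$ and a set $\Theta'$ of positive rate.

An *$(s,t)$-run* is an evolution of the channels of $I$, driven by the true speeds $\xi_i$, with the following properties.

1. It starts empty before time $s$, with arbitrary scores. Up to time $s$ it receives an arbitrary finite sequence of jobs at distinct times, which need not be true SUs.
2. In $(s,t]$ its jobs are true SUs and include all those with types in $\Theta\cup\Theta'$. It receives no jobs after $t$.
3. Each job joins a channel of least score. Scores satisfy $\dot z_i=\omega a_i$, where $\omega(w)=\omega_0e^{\alpha w}$ with $\alpha\ge0$, and $1\le\omega\le2$ on $[s,t]$.

Let $\Gamma(s,t)$ be the infimum of $m(t)-m(s)$ over all such runs.

**Proposition 1.** *For every $q>0$, $\Gamma(t,(1+q)t)/t\to\infty$ a.s.*

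*Proof.* Let $\Gamma_1(s,t)$ be the same infimum over runs that send all jobs of $(s,t]$ to one channel. Call a run *regular* if the burst current at $s$, if any, contains every $\Theta$-SU that arrived between its start and $s$. For $k\ge2$, let $\Gamma_k(s,t)$ be the infimum over regular runs that send the jobs of $(s,t]$ to at most $k$ channels.

These quantities are infima of Borel functions over Borel families of parameters, so they are universally measurable. They are nonnegative and stationary. A run restricts to a run on any subinterval, and restriction preserves regularity. Therefore
$$\Gamma_k(s,u)\ge\Gamma_k(s,t)+\Gamma_k(t,u)\qquad(s<t<u).\tag{8}$$
We prove by induction on $k$ that
$$\Gamma_k(t,(1+q)t)/t\to\infty\quad\text{a.s., for every }q>0.\tag{9}$$

*Step 1: one channel.* Suppose channel $i$ receives all jobs of $(t,t+qt]$, and put $\kappa=1-\mu_i/r$. By the law of large numbers, the following holds for large $t$ and all $w\in[t+qt/2,t+qt]$: the $\Theta$-SUs arriving in $(t,w-\kappa qt/4)$ bring more work than $S_i((t,w])$. Hence $a_i(w)\ge\kappa qt/4$.

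For large $t$, there are $\Theta$-arrivals in the first half and in the last quarter of the interval. At those times $z_i=m$. So $m$ rises by at least $\kappa(qt/4)^2$, which proves (9) for $k=1$.

*Step 2: the spread grows with the least score.* Let $k\ge2$, and assume (9) for $k-1$. Consider a run counted in $\Gamma_k(0,t)$, on a sample path with a $\Theta'$-arrival in $(0,1]$.

For $1\le u\le t$, put $g(u)=m(u)-m(1)$. Consider the bursts containing a job that arrived in $(0,u]$, and let $Z(u)$ be the largest score that any of them leaves its channel with on completion.

Fix $r_1\in(\|\mu_I\|,r)$ and put $\gamma=r_1^2/\|\mu_I\|^2-1>0$. List the bursts from the one current at time $1$ to the one current at time $u$. Let burst $b$ start at $\sigma_b$ on channel $i(b)$ and add $T_b$ in total to that channel's score. Let $t_b$ be the start of the next listed burst, or $u$ for the last one.

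Apply Lemma 6(a) at $t_b$. The weight $\omega$ is at most $\omega(t_b)\le2$ before $t_b$ and at least $\omega(t_b)$ afterwards. Hence
$$\mu_{i(b)}^2T_b\ge r_1^2\big(z_{i(b)}(t_b)-z_{i(b)}(\sigma_b)\big)-KD(t_b)^2\ge r_1^2\big(m(t_b)-m(\sigma_b)\big)-KD(t_b)^2.$$
Let $\sigma\le1$ be the start of the first listed burst. On each channel, the $T_b$ sum to at most $Z(u)-m(\sigma)$. Summing over $b$ gives
$$\|\mu_I\|^2\big(Z(u)-m(\sigma)\big)\ge r_1^2\big(m(u)-m(\sigma)\big)-K\Big(D(u)^2+\sum_{\text{arrivals }w\in(1,u]}D(w)^2\Big).$$
By (3), we can choose a constant $K_1$ so that the last term is at most $K_1\|\mu_I\|^2u$ for all $u\ge1$, on an event $E_1$ of probability at least $3/4$. On $E_1$, every run under consideration satisfies
$$Z(u)-m(1)\ge(1+\gamma)g(u)-K_1u.\tag{10}$$

*Step 3: the least score rises quickly towards the largest.* Put $u'=(1+\gamma/4)u$ and $u''=(1+\gamma/2)u$, and suppose $u''\le t$. Define
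$$H(u)=\min\{\Gamma_1(u,u'),\ \Gamma_{k-1}(u',u'')\}.$$
By Step 1 and the induction hypothesis, $H(u)/u\to\infty$ a.s.

Let channel $j$ attain $Z(u)$. If $m(u'')<Z(u)$, then no burst starts on $j$ during $(u,u'']$. There are then two possibilities. If the burst current at $u$ is still current at $u'$, only one channel receives jobs in $(u,u']$. Otherwise $j$ receives no job in $(u',u'']$, so at most $k-1$ channels do. In all cases,
$$g(u'')\ge\min\{Z(u)-m(1),\ H(u)\}.\tag{11}$$

*Step 4: starting the growth.* Put $u_l=(1+\gamma/2)^l$. Choose $R>0$ so that
$$\frac{(1+\gamma)v-K_1}{1+\gamma/2}\ge v+1\qquad\text{for all }v\ge R.$$
Choose $l_0$ so that the event
$$E_2=\{H(u_l)\ge Ru_{l+1}\text{ for all }l\ge l_0\}$$
has probability at least $3/4$. Choose $\ell$ with $\ell^2/2\ge Ru_{l_0+1}$. Let $E_3$ be the event that the $\Theta'$-SUs arriving in $(0,1]$ have total size greater than $n\bar\xi(\ell+1)$.

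The events $E_1$ and $E_2$ depend only on the channel speeds, the $\Theta$-SUs, and the SUs arriving after time $1$. For $E_2$, this uses the freedom in property 1 of a run. They are therefore jointly independent of $E_3$, and $\mathbf P(E_1\cap E_2\cap E_3)>0$.

On $E_3$, in every run some channel holds a job from $(0,1]$ until time $1+\ell$. Thus $Z(u)-m(1)\ge\ell^2/2$ for all $u\in[1,t]$. Define
$$v_{l_0+1}=R,\qquad v_{l+1}=\min\{v_l+1,\ H(u_l)/u_{l+1}\}\quad(l>l_0).$$
On $E_1\cap E_2\cap E_3$ we have $v_l\ge R$, and (10) and (11) give $g(u_l)\ge v_lu_l$ by induction, whenever $l>l_0$ and $u_l\le t$. The numbers $v_l$ do not depend on the run, and $v_l\to\infty$ a.s. Hence $\Gamma_k(0,u_l)/u_l\to\infty$ with positive probability.

*Step 5: probability one.* By Fatou's lemma, $\mathbf E[\Gamma_k(0,u_l)]/u_l\to\infty$. Given any $K_2$, we can therefore find finite $L$ and $K_3$ with $\mathbf E[\min\{\Gamma_k(0,L),K_3\}]\ge K_2L$. Apply (8) to consecutive blocks of length $L$ and average over the offset of the blocks. This gives
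$$\Gamma_k(t,t+qt)\ge\frac1L\int_t^{t+qt-L}\min\{\Gamma_k(w,w+L),K_3\}\,dw.$$
By the ergodic theorem, the right side is at least $(qK_2-o(1))t$ a.s. Since $K_2$ is arbitrary, (9) holds for $k$.

*Step 6: removing regularity.* In any $(t,t+2qt)$-run, either no burst starts in the first half, or the run is regular on the second half. Thus
$$\Gamma(t,t+2qt)\ge\min\{\Gamma_1(t,t+qt),\ \Gamma_{|I|}(t+qt,t+2qt)\},$$
and the proposition follows from (9). ∎

We now prove the theorem. The process $N_I(t)-\int_1^tx_I(y(w))\,dw$ is a compensated counting process of bounded intensity. Hence
$$N_I(t)=\int_1^tx_I(y(w))\,dw+o(t)\quad\text{a.s.}\tag{12}$$

*Part (a).* Take times $t_k$ along which $N_I(t)/t$ approaches its upper limit, and pass to a subsequence as in (5). Suppose $x_I(Y(u))>\|\mu_I\|$ at a continuity point $u$ of $\zeta$.

By Lemma 3, for some rational $q>0$ and all large $k$, a fixed type interval of rate above $\|\mu_I\|$ joins $I$ throughout $[t_ku,(1+q)t_ku]$. The evolution of the class is then a run with $\omega=1$. Proposition 1 gives $m((1+q)t_ku)/t_k\to\infty$, which contradicts Lemma 5.

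So $x_I(Y(u))\le\|\mu_I\|$ for almost every $u$. By (12) and bounded convergence,
$$N_I(t_k)/t_k\to\int_0^1x_I(Y(u))\,du\le\|\mu_I\|.$$

*Part (b).* Fix $\eta>0$. We may assume $\lambda(0)>\|\mu\|+\eta$. Let $M_1$ be the largest $M$ with $\lambda(M)\ge\|\mu\|+\eta$, and choose $M_2>M_1$ with $\lambda(M_2)>\|\mu\|$. Define $\Gamma$ using the types that strictly prefer joining at forecast $M_2$. Choose $q>0$ with $(1+q)M_1\le M_2$.

If $M(t)\le M_1$, then $M\le M_2$ on $[t/(1+q),t]$, because $m$ is nondecreasing. Thus
$$M_1t\ge m(t)\ge\Gamma(t/(1+q),t).$$
By Proposition 1, this is impossible for large $t$.

*Part (c).* Keep $M_1$, $M_2$ and $\Gamma$ from part (b), and call a time $w$ *bad* if $M(w)\le M_1$. Fix $K_2>2M_2$ and $L>0$. Take $\alpha$ so small that $e^{\alpha L}\le2$ and $e^{\alpha L}M_1\le M_2$.

If $w>L+1$ is bad, then $M\le M_2$ on $[w-L,w]$. After the scores are multiplied by $e^{-\alpha(w-L)}$, the evolution is a $(w-L,w)$-run. Hence $e^{\alpha L}M(w)-M(w-L)\ge\alpha\Gamma(w-L,w)$, and so
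$$M(w)-M(w-L)\ge\alpha\big(\Gamma(w-L,w)-2LM_2\big).$$
By (1), the function $P(w)=\min\{M(w),M_2\}+\alpha M_2w$ is nondecreasing. It also satisfies
$$\int_{L+1}^t\big(P(w)-P(w-L)\big)\,dw=\alpha LM_2t+O(1).$$
It follows that the bad times with $\Gamma(w-L,w)\ge K_2L$ have upper density at most $M_2/(K_2-2M_2)$.

By the ergodic theorem, the times with $\Gamma(w-L,w)<K_2L$ have density $\mathbf P(\Gamma(L,2L)<K_2L)$. This tends to zero as $L\to\infty$, by Proposition 1. Choosing $K_2$, then $L$, then $\alpha_0$, we make the upper density of bad times at most $\eta/\Lambda$. Now (12) bounds the throughput by $\|\mu\|+2\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

## Appendix D: Proof of Theorem 2

Let $\hat z_i(t)$ be the score that channel $i$ would eventually reach if no SU arrived at or after time $t$. Define
$$\Phi(t)=\sum_i\mu_i^2\big(\hat z_i(t)-m(t)\big)\ge0.$$
Suppose that a burst starts at $t_1$, and that all jobs joining in $[t_1,t)$ come from a fixed type set of rate $r>\max_i\mu_i$. Let $r_1>r$.

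Apply Lemma 6(b) to the bursts starting in $[t_1,t)$, omitting jobs that arrive at or after $t$. For each burst, the area $A$ equals the rise of $m$ between its first and last arrivals, since its channel has the least score at both. Multiplying by $\mu_i^2$, summing, and using (3), we obtain
$$\Phi(t)\le\Phi(t_1)+(r_1^2-\|\mu\|^2)\big(m(t)-m(t_1)\big)+(K+o(1))t.\tag{13}$$
The error term is uniform in $t_1$. The constant $K$ depends on $r$, $r_1$ and the laws of the speeds and sizes, but not on $\Lambda$.

*Part (a).* Let $\Lambda<\|\mu\|$. Since $n\ge2$, we can choose
$$\max\{\Lambda,\mu_1,\dots,\mu_n\}<r<r_1<\|\mu\|.$$
Add fictitious SUs that never join, so that the whole stream has rate $r$. Apply (13) from the first job. Since $\Phi\ge0$ and $r_1<\|\mu\|$, both $m(t)$ and $\Phi(t)$ are $O(t)$. Hence every $z_i(t)$ is $O(t)$. By (2), $Q(w)\le K\sum_ia_i(w)+nD(w)$, so the time average of $Q$ is bounded.

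Let $\Lambda>\|\mu\|$. Proposition 1, applied to all types, gives $m(t)/t\to\infty$. Let $a(w)$ be the age on the channel of the current burst. From the start of a burst until the start of the next, $m$ rises by no more than that channel's score. Hence $m(t)\le m(1)+\int_1^ta$.

Every SU that arrived in $(w-a(w),w]$ is still waiting at time $w$. So (2) gives $Q(w)\ge(\Lambda-\delta)a(w)-D(w)$, and the time average of $Q$ tends to infinity.

*Part (b).* Let $c$ be the common price. For uniform types, $\lambda(M)=\Lambda\varphi(M)$, where $\varphi$ does not depend on $\Lambda$ and
$$M\varphi(M)\to\frac{\min\{V,c_0\}-c}{\theta_{\rm up}}>0\qquad(M\to\infty).\tag{14}$$
Fix $\max_i\mu_i<r<r_1<\|\mu\|$ and $\varepsilon>0$. Take $\Lambda$ so large that $\lambda(0)>\|\mu\|+\varepsilon$.

Bursts start at arbitrarily late times. Otherwise some score would stay bounded and $M(t)$ would tend to zero, contrary to Theorem 1(b). That theorem also shows that all joiners eventually lie in a fixed type interval of rate $\|\mu\|+\varepsilon$. Applying (13) from a late burst gives
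$$\sup_{1\le w\le t}\Phi(w)\le\varepsilon'm(t)+(K+o(1))t,\qquad\varepsilon'=(\|\mu\|+2\varepsilon)^2-\|\mu\|^2.\tag{15}$$

Choose $M_r$ with $\lambda(M_r)=r$. For a given $t$, let $t_0$ be the last time in $[1,t]$ at which $M\le M_r$, or $1$ if there is none. Let $t_1$ be the first burst start in $(t_0,t)$, or $t$ if there is none. We bound $m(t)$ in three pieces.

- By the definition of $t_0$, we have $m(t_0)\le M_rt+O(1)$.
- Some channel receives no job in $[t_0,t_1)$, so $m(t_1)-m(t_0)\le\Phi(t_0)/\min_i\mu_i^2$.
- In $[t_1,t)$, all joiners lie in a fixed type interval of rate $r$. By (13),
$$(\|\mu\|^2-r_1^2)\big(m(t)-m(t_1)\big)\le\Phi(t_1)+(K+o(1))t.$$

Put $K_*=1/\min_i\mu_i^2+1/(\|\mu\|^2-r_1^2)$, which does not depend on $\varepsilon$. If $\varepsilon$ is small enough that $K_*\varepsilon'<1$, these bounds and (15) give
$$\limsup_{t\to\infty}M(t)\le\frac{M_r+K}{1-K_*\varepsilon'},$$
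with $K$ independent of $\Lambda$.

As $\Lambda\to\infty$, we have $M_r\to\infty$. By (14), the value of $\lambda$ at the right side tends to $(1-K_*\varepsilon')r$. Choose $r$ close to $\|\mu\|$, then $\varepsilon$ small, then $\Lambda$ large, and apply (12). ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

Put $f_i(y)=W_i(x_i(y))$. By Lemmas 1 and 3, $f$ is continuous with values in $[0,\infty]^n$. Let $\mathcal U$ be the open set on which it is finite. Consider any limit $(\zeta,Y)$ as in (5).

*Step 1: the limit is almost always in $\mathcal U$.* Let $u$ be a continuity point of $\zeta$. By Lemmas 3 and 4(a), the lower right derivative of $\zeta_i$ at $u$ is at least $W_i(x)$ for every $0\le x<\min\{x_i(Y(u)),\mu_i\}$. It is therefore at least $f_i(Y(u))$; this is trivial if $x_i(Y(u))=0$. A monotone function has a finite derivative almost everywhere, so $Y(u)\in\mathcal U$ for almost every $u$.

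*Step 2: no jump starts in $\mathcal U$.* Suppose that the left limit $y^0=Y(u-)$ lies in $\mathcal U$, and fix $\eta>0$. By Lemmas 1 and 3, there is a ball around $y^0$ in which the types joining $i$ lie between fixed intervals $\Theta_i^-$ and $\Theta_i^+$. We can choose these so that their rates are below $\mu_i$ and give values of $W_i$ within $\eta$ of $f_i(y^0)$.

For small $\varepsilon$ and large $k$, the forecasts stay in the ball of half the radius during $[t_k(u-2\varepsilon),t_k(u-\varepsilon)]$. The scores are $O(t_k)$, so this interval contains a time $\sigma_k$ with $\sum_ia_i(\sigma_k)\le K/\varepsilon$.

Apply Lemma 4(b) from $\sigma_k$ until the earlier of $t_k(u+\varepsilon)$ and the first exit from the ball. By (3), its error term is $o(t_k)$. Each $z_i$ therefore rises by at most $3\varepsilon(f_i(y^0)+\eta)t_k+o(t_k)$, and the forecasts move by $O(\varepsilon)+o(1)$. For small $\varepsilon$ and large $k$, no exit occurs.

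Now let $u-\varepsilon<w<w'<u+\varepsilon$. Apply Lemma 4(a) from $t_kw$. Apply Lemma 4(b) from a time of bounded age in $[t_k(w-\varepsilon_1),t_kw]$. Letting $k\to\infty$ and then $\varepsilon_1\to0$, we get
$$\big|\zeta_i(w')-\zeta_i(w)-f_i(y^0)(w'-w)\big|\le\eta(w'-w).$$
Thus $\zeta$ is continuous near $u$. Since $\eta$ is arbitrary, $\zeta'(u)=f(Y(u))$.

The set $\{u:Y(u-)\in\mathcal U\}$ is consequently open, and it has full measure by Step 1. At the corresponding values of $\tau=\log u$, the path $\tilde Y(\tau)=Y(e^\tau)$ solves
$$\tilde Y'=f(\tilde Y)-\tilde Y.\tag{16}$$

*Step 3: contraction.* Suppose $y_i-y_i'=\|y-y'\|_\infty$. In passing from $y$ to $y'$, the utility of channel $i$ rises at least as much as that of any other option. Prices are distinct, so ties involving $i$ affect only finitely many types. Hence $x_i(y)\le x_i(y')$ and $f_i(y)\le f_i(y')$.

It follows that the sup-norm distance $\Delta$ between two solutions of (16) has upper right derivative at most $-\Delta$. Comparing a solution with its small time shifts shows that $\|f(\tilde Y)-\tilde Y\|_\infty$ is nonincreasing on any interval of solution.

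Suppose a component of the open set in Step 2 has a finite right endpoint. Then $f(\tilde Y)$ stays bounded as that endpoint is approached. By continuity of $f$, the left limit there lies in $\mathcal U$, so the endpoint belongs to the open set. This is a contradiction. Since the set has full measure, $\tilde Y$ is a bounded solution of (16) on all of $\mathbb R$.

*Step 4: identification.* Contraction from time $-\infty$ shows that any two bounded solutions on $\mathbb R$ coincide. In particular, $\tilde Y$ equals each of its time shifts. It is therefore a constant $y^*$ with $f(y^*)=y^*$, and there is no other fixed point.

Taking $u=1$ in (5) gives $y(t_k)\to y^*$. The original sequence of times was arbitrary, so $y(t)\to y^*$. The limit of $N_i(t)/t$ follows from (12). ∎

*Proof of Corollary 1.* If the classes have sizes $n_1,\dots,n_p$, Theorem 1(a) bounds the throughput by
$$\mu_0\sum_j\sqrt{n_j}\le\mu_0\sqrt{pn}.$$
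This proves (a). The one-price limit in (b) follows from Theorems 1(a) and 2(b).

For distinct prices, we allow unequal capacities, as in Table I. Suppose some $y_i^*$ stays bounded along a sequence $\Lambda\to\infty$. Then all types below a fixed positive level prefer channel $i$ to both outside options. The total rate joining the shared channels then tends to infinity. This is impossible, because $x_j(y^*)<\mu_j$ for every $j$. Hence $W_i(x_i(y^*))=y_i^*\to\infty$, and Lemma 1 gives $x_i(y^*)\to\mu_i$ for every $i$. ∎
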